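\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[a4paper, total={161mm,247mm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PEHE}{\mathrm{PEHE}}
\newtheorem{theorem}{Theorem}
\newtheorem{theoremi}{Theorem (informal)}
\newtheorem{corollary}{Corollary}

\title{A short proof of consistency for marginally constrained models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{marginally constrained model} estimates the \emph{conditional average treatment effect} (CATE) from observational data, with a penalty for disagreeing with the marginal odds-ratio of a randomized trial.
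Van Amsterdam and Ranganath introduced this estimator and gave a consistency theorem for it.
Their proof uses four lemmas and passes through uniform convergence of the penalized objective.
We prove the same theorem with two displayed inequalities and no lemmas.
Following a classical idea in M-estimation, we discard the penalty at the estimate, where its sign is favorable, and evaluate it only at the true parameter.
This removes the assumption that the implied odds-ratio converges uniformly, and it avoids a lemma that does not hold as stated.
Separately, we show that when the covariate takes finitely many values, the same first step gives a root-$n$ rate for the CATE without any assumption of uniform convergence or parameter identifiability.
\end{abstract}

\section{Introduction}

Choosing a treatment for a patient calls for the change in risk that the treatment causes in similar patients, the conditional average treatment effect (CATE).
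Observational datasets can be large enough to estimate this quantity.
A randomized controlled trial (RCT) often contributes just one published number, such as a marginal odds-ratio.
To use both sources, van Amsterdam and Ranganath \citep{var} proposed the marginally constrained model (MCM), which maximizes the observational log-likelihood minus a penalty for departing from the RCT's odds-ratio.
Their main theorem says that, without unobserved confounding and under regularity conditions, the MCM is consistent.

The proof in \citep{var}, the only published one we know of, treats likelihood and penalty together as a new objective and argues that this objective converges uniformly.
That route has been taken for other penalized likelihoods too \citep[Proposition 3.1]{commenges}.
However, the consistency argument descending from Wald \citep{wald} asks only that the estimate fit the data almost as well as the true parameter does \citep[Theorem 5.7]{vaart}.
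Closest to our argument, Germain and Roueff \citep[Theorem 4]{germain} showed that a non-negative deterministic penalty preserves consistency if its value at the true parameter tends to zero.

In this work we observe that the MCM penalty can be handled in the same way, although it depends on the data, has a fixed weight, and does not fade away at other parameters.
The result is a self-contained proof of the full theorem in a few lines, given in Appendix \ref{app:main}.
Next we identify the steps of the earlier proof that disappear.
Finally, we use the shorter argument to cover the logistic models fitted in \citep{var}, which do not satisfy the theorem's uniform convergence assumption.

\section{Marginally constrained models: notation and estimation}
\label{sec:setup}

Let $T$ be a binary treatment, $Y$ a binary outcome with potential outcomes $Y_0,Y_1$, and $X$ a covariate.
The data $(x_i,t_i,y_i)$, $i=1,\dots,n$, are independent draws from the observational distribution $q$.
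With $\sigma^{-1}(u)=\log\frac{u}{1-u}$, the RCT supplies the marginal log odds-ratio
\begin{equation*}
	\gamma=\sigma^{-1}(\Pr(Y_1=1))-\sigma^{-1}(\Pr(Y_0=1)).
\end{equation*}
For a model $p_\theta(y|t,x)$, $\theta\in\Theta$, write $g_\theta(t,x)=p_\theta(1|t,x)$.
The log-likelihood and the implied marginal log odds-ratio, in the sample and in the population, are
\begin{align*}
	L_n(\theta)&=\frac1n\sum_{i=1}^n\log p_\theta(y_i|t_i,x_i), \qquad L(\theta)=\EX\log p_\theta(Y|T,X),\\
	M_n(\theta)&=\sigma^{-1}\Big(\frac1n\sum_{i=1}^n g_\theta(1,x_i)\Big)-\sigma^{-1}\Big(\frac1n\sum_{i=1}^n g_\theta(0,x_i)\Big),\\
	M(\theta)&=\sigma^{-1}(\EX g_\theta(1,X))-\sigma^{-1}(\EX g_\theta(0,X)).
\end{align*}
As in \citep{var}, these quantities and $\gamma$ are real-valued, so in particular $0<\Pr(Y_t=1)<1$.
For $0<\lambda<\infty$, the MCM estimate $\theta_n$ is a maximizer of
\begin{equation}
	\label{eq:objective}
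	\mathcal{L}_n(\theta)=L_n(\theta)-\lambda(M_n(\theta)-\gamma)^2.
\end{equation}
The target is $\mathrm{CATE}(x)=\Pr(Y_1=1|x)-\Pr(Y_0=1|x)$.
The error of a model is measured by the precision in heterogeneous treatment effect estimation \citep{hill},
\begin{equation*}
	\PEHE(\theta)=\sqrt{\EX\big(g_\theta(1,X)-g_\theta(0,X)-\mathrm{CATE}(X)\big)^2}.
\end{equation*}

\section{Consistency of marginally constrained models}

\subsection{Evaluating the penalty at a single parameter}

Suppose that a parameter $\theta^*$ gives the true risks, $g_{\theta^*}(t,x)=\Pr(Y_t=1|x)$.
The penalty it pays is
\begin{equation*}
	\rho_n=\lambda(M_n(\theta^*)-\gamma)^2.
\end{equation*}
No parameter pays less than zero, so moving from $\theta^*$ to $\theta_n$ saves at most $\rho_n$ in penalty.
The move can therefore cost at most $\rho_n$ in log-likelihood.
But $\rho_n$ reflects only the sampling error of two averages, and it tends to zero.
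From this point on the penalty plays no role.

\begin{theoremi}
	Suppose that strong ignorability, positivity and causal consistency hold, and that the model contains the true risks.
	If the log-likelihood converges uniformly and $\theta^*$ is strongly identifiable, then the MCM consistently estimates $\theta^*$ and $\Pr(Y_t=1|X)$.
\end{theoremi}

This is Theorem 1 of \citep{var}.
Appendix \ref{app:main} contains the formal version and its complete proof.

\subsection{Steps that are no longer needed}

The proof in \citep{var} introduces a population version of the penalized objective and two centered objectives.
Three lemmas carry uniform convergence through a sum, through a square, and to the penalized objective.
A fourth, a squeeze lemma, separates the Kullback--Leibler divergence from the limiting penalty at the end.
None of these objects or lemmas occurs in our proof.
Avoiding the square does more than save space.

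\paragraph{Example 1: Squaring does not preserve uniform convergence.}
Lemma 2 of \citep{var} asserts, for real-valued functions, that uniform convergence of $M_n$ to $M$ implies that of $(M_n-\gamma)^2$ to $(M-\gamma)^2$.
Take $\Theta=\mathbb{R}$, $\gamma=0$, $M(\theta)=\theta$ and $M_n(\theta)=\theta+1/n$.
Then $\sup_\theta|M_n-M|=1/n$, whereas $M_n^2-M^2=2\theta/n+1/n^2$ is unbounded for every $n$.
This example concerns the lemma and not the theorem.
It shows that the earlier route needs a further argument, for instance that $M$ is bounded.

\section{Marginally constrained models without uniform convergence}

The remaining uniformity assumption, on $L_n$, is restrictive when the parameters are unbounded.

\paragraph{Example 2: Logistic log-likelihoods do not converge uniformly.}
Suppose the model contains every constant prediction $g_\theta\equiv\sigma(b)$, $b\in\mathbb{R}$.
This is true of the saturated logistic model and the constant-relative MCM in \citep{var}.
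At such a parameter $\log p_\theta(y|t,x)=yb-\log(1+e^b)$, so
\begin{equation*}
	L_n(\theta)-L(\theta)=(\bar y_n-\EX Y)\,b,
\end{equation*}
where $\bar y_n$ is the sample mean of the outcome.
Hence $\sup_\theta|L_n-L|=\infty$ whenever $\bar y_n\neq\EX Y$.
For $0<\EX Y<1$, the central limit theorem shows that this has probability tending to one.

\medskip
Discarding the penalty requires no uniformity, so it can be followed by a different likelihood argument.
Using van de Geer's Hellinger distance method \citep{geer} gives the following.

\begin{theoremi}
	Suppose that strong ignorability, positivity and causal consistency hold, and that the model contains the true risks.
	If $X$ takes finitely many values, then the PEHE of the MCM is $O_p(n^{-1/2})$.
\end{theoremi}

The formal version is proved in Appendix \ref{app:finite}.
It is not used in the proof of Theorem \ref{th:main}.

\section{Discussion}

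We showed that consistency of the MCM rests on two properties of its penalty: it is non-negative, and it tends to zero at the true parameter.
We do not claim this principle as new.
Its form for deterministic penalties is in \citep{germain}, and the end of our proof is the usual argument for near-maximizers \citep{vaart}, written out in full.
The causal identification step is the standard one, also used in \citep{var}.
Our contribution is to reduce the MCM theorem to these steps.

The proof of Theorem \ref{th:main} is unchanged if $\lambda$ and $\gamma$ are replaced by random $\lambda_n\ge0$ and $\gamma_n$, provided that $\lambda_n(M_n(\theta^*)-\gamma_n)^2\pto0$.
With a fixed weight, this allows any consistent RCT estimate $\gamma_n$ in place of an exactly known odds-ratio.
With $\gamma$ known, it allows data-dependent weights $\lambda_n=o_p(n)$, by Equation \ref{eq:rootn} below.

Because the argument discards the penalty, it cannot explain the gain in efficiency seen in the experiments of \citep{var}.
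It also says nothing about unobserved confounding, under which $\theta^*$ need not maximize $L$.
Both questions require studying the penalty away from $\theta^*$.

\appendix

\section{Appendix}

\subsection{Proof of the consistency theorem}
\label{app:main}

We state the theorem with the hypotheses of \citep{var}.\footnote{As in the proof in \citep{var}, $L_n$ is an average, $L$ is its expectation, and the divergence is averaged over $(T,X)$.
If strong identifiability is instead assumed at each $(t,x)$, Fatou's lemma along a minimizing sequence gives (d).
Probabilities may be read as outer probabilities where measurability is in doubt.}

\begin{theorem}[formal version]
	\label{th:main}
	In the setting of Section \ref{sec:setup}, assume:
	\begin{enumerate}[(a)]
		\item $(Y_0,Y_1)\indep T\,|\,X$, \ $0<q(T|X)<1$, and $Y=Y_t$ when $T=t$;
		\item some $\theta^*\in\Theta$ satisfies $g_{\theta^*}(t,X)=\Pr(Y_t=1|X)$ for $t=0,1$;
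		\item $\sup_\theta|L_n(\theta)-L(\theta)|\pto0$ and $\sup_\theta|M_n(\theta)-M(\theta)|\pto0$;
		\item $\delta_\epsilon:=\inf_{|\theta-\theta^*|\ge\epsilon}K(\theta)>0$ for each $\epsilon>0$, where $K(\theta)=\EX\KL\big(p_{\theta^*}(\cdot|T,X)\,\|\,p_\theta(\cdot|T,X)\big)$.
	\end{enumerate}
	If $\theta_n$ maximizes the objective in Equation \ref{eq:objective}, then $K(\theta_n)\pto0$ and $\theta_n\pto\theta^*$.
\end{theorem}

\begin{proof}
	By (a) and (b), $\Pr(Y=1|T=t,X)=\Pr(Y_t=1|T=t,X)=g_{\theta^*}(t,X)$.
	Thus $p_{\theta^*}$ is the conditional law of the observed outcome, and $K(\theta)=L(\theta^*)-L(\theta)$.
	Averaging (b) over $X$ gives $M(\theta^*)=\gamma$, so $\rho_n=\lambda(M_n(\theta^*)-\gamma)^2\pto0$ by (c).

	Since the penalty is non-negative and $\theta_n$ is a maximizer,
	\begin{equation}
		\label{eq:drop}
		L_n(\theta_n)\ \ge\ \mathcal{L}_n(\theta_n)\ \ge\ \mathcal{L}_n(\theta^*)\ =\ L_n(\theta^*)-\rho_n.
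	\end{equation}
	Replacing $L_n$ by $L$ at the two ends gives
	\begin{equation}
		\label{eq:kl}
		0\ \le\ K(\theta_n)\ =\ L(\theta^*)-L(\theta_n)\ \le\ \rho_n+2\sup_\theta|L_n(\theta)-L(\theta)|\ \pto\ 0.
	\end{equation}
	By (d), $\Pr(|\theta_n-\theta^*|\ge\epsilon)\le\Pr(K(\theta_n)\ge\delta_\epsilon)\to0$.
\end{proof}

The second half of (c) was used only to get $M_n(\theta^*)\pto\gamma$.
That already follows from the law of large numbers and the continuity of $\sigma^{-1}$ on $(0,1)$, so this half of (c) can be deleted.

The theorem measures the agreement between the fitted and true risks by their divergence $K$.
The next corollary expresses it on the scale of the CATE.
Write $e_t(\theta,x)=g_\theta(t,x)-g_{\theta^*}(t,x)$, and let $\EX_X$ denote expectation over a new covariate independent of the sample.

\begin{corollary}
	Under (a)--(c), $\EX_X e_t(\theta_n,X)^2\pto0$ for $t=0,1$, and $\PEHE(\theta_n)\pto0$.
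\end{corollary}

\begin{proof}
	The divergence between Bernoulli laws with means $a$ and $b$ is $\int_a^b\frac{s-a}{s(1-s)}\,ds\ge2(a-b)^2$ (Pinsker's inequality).
	Hence $K(\theta)\ge2\EX_X[q(t|X)\,e_t(\theta,X)^2]$.
	As $|e_t|\le1$, for every $c>0$ we get
	\begin{equation*}
		\EX_X e_t(\theta_n,X)^2\le\frac{K(\theta_n)}{2c}+\Pr(q(t|X)<c).
	\end{equation*}
	The first term tends to zero in probability by Equation \ref{eq:kl}, which did not use (d).
	The second tends to zero as $c\downarrow0$ by positivity.
	Finally, $\PEHE^2=\EX_X(e_1-e_0)^2\le2\EX_X(e_0^2+e_1^2)$.
\end{proof}

\subsection{A rate for covariates with finitely many values}
\label{app:finite}

A logistic objective need not attain its supremum, so here we allow approximate maximizers.
These always exist because $\mathcal{L}_n\le0$.

\begin{theorem}[formal version]
	In the setting of Section \ref{sec:setup}, assume (a) and (b), and let $X$ take $d<\infty$ values, each with positive probability.
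	If $\mathcal{L}_n(\theta_n)\ge\sup_\theta\mathcal{L}_n(\theta)-1/n$, then $\PEHE(\theta_n)=O_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
	The average $\frac1n\sum_i g_{\theta^*}(t,x_i)$ has mean $\Pr(Y_t=1)\in(0,1)$ and variance at most $1/n$.
	Since $\sigma^{-1}$ is differentiable at that mean,
	\begin{equation}
		\label{eq:rootn}
		M_n(\theta^*)-\gamma=O_p(n^{-1/2}).
	\end{equation}
	As in Equation \ref{eq:drop}, we therefore have $L_n(\theta_n)-L_n(\theta^*)\ge-r_n$, where $r_n=\rho_n+1/n=O_p(1/n)$.

	Let $z=(x,t,y)$ range over the at most $4d$ cells with $q(z)>0$.
	Let $q_n(z)$ be the empirical frequencies, and put $\chi_n=\big(\sum_z(q_n(z)-q(z))^2/q(z)\big)^{1/2}$.
	Then $\EX\chi_n^2=\sum_z(1-q(z))/n\le4d/n$, so $\chi_n=O_p(n^{-1/2})$.
	Abbreviate $p=p_{\theta_n}(y|t,x)$ and $p^*=p_{\theta^*}(y|t,x)$, and define
	\begin{equation*}
		f(z)=\sqrt{p/p^*}-1,\qquad h(t,x)^2=\sum_{y=0}^1\big(\sqrt p-\sqrt{p^*}\big)^2,\qquad H^2=\sum_{t,x}q(t,x)\,h(t,x)^2,
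	\end{equation*}
	with $h,H\ge0$.
	By (a) and (b), $q(z)=q(t,x)p^*$.
	Expanding the squares gives $\sum_z q(z)f(z)=-H^2/2$ and $\sum_z q(z)f(z)^2\le H^2$.
	Using $\log u\le2(\sqrt u-1)$ and then the Cauchy--Schwarz inequality,
	\begin{equation*}
		-r_n\ \le\ 2\sum_z q_n(z)f(z)\ =\ -H^2+2\sum_z(q_n(z)-q(z))f(z)\ \le\ -H^2+2\chi_nH.
	\end{equation*}
	Thus $(H-\chi_n)^2\le\chi_n^2+r_n$, and $H\le2\chi_n+\sqrt{r_n}=O_p(n^{-1/2})$.

	Cauchy--Schwarz also gives $2|e_t(\theta_n,x)|=\sum_y|\sqrt p-\sqrt{p^*}|\,(\sqrt p+\sqrt{p^*})\le2h(t,x)$.
	With $\kappa=\min_{t,x}q(t|x)>0$, we conclude that
	\begin{equation*}
		\PEHE(\theta_n)^2\le2\EX_X\big[h(0,X)^2+h(1,X)^2\big]\le2H^2/\kappa=O_p(1/n).\qedhere
	\end{equation*}
\end{proof}

\end{document}
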